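\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathbf{I}_d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{A square-root law for the linearly preconditioned\\ random walk Metropolis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far linear preconditioning can increase the spectral gap of the random walk Metropolis on a $d$-dimensional target with condition number $\kappa$. The standard bound is of order $1/(\kappa d)$. Hird and Livingstone showed that preconditioning increases the gap when the Hessian of the potential varies little, and that in general no linear preconditioner need reduce $\kappa$. We remove the restriction on the Hessian. For \emph{every} well-conditioned target, mixing a covariance-preconditioned Gaussian proposal with the standard one gives a gap of order at least $1/(d\sqrt\kappa+\kappa)$. For $\kappa\le d^2$ this is optimal: we construct a logistic regression posterior on which every symmetric increment distribution has gap $O(1/(d\sqrt\kappa))$. We also show that a single Gaussian proposal cannot attain this gap, although from a warm start it mixes in $\tilde O(d\sqrt\kappa+\kappa)$ steps. Our guarantees are explicit in the Kannan--Lov\'asz--Simonovits constant, which was recently shown to be bounded.
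\end{abstract}

\tableofcontents

\section{Introduction}

Markov chain Monte Carlo (MCMC) samplers are routinely run after a linear change of variables, most often one that makes an estimate of the target covariance equal to the identity. The usual justification goes through the condition number $\kappa=M/m$, where $m$ and $M$ bound the Hessian of the potential from below and above. Convergence bounds deteriorate as $\kappa$ grows, and a good change of variables should make it smaller.

\citet{HL} made this reasoning quantitative. Consider the random walk Metropolis (RWM) with proposal covariance $\xi(Md)^{-1}\Id$. Their Result 4 shows that if the Hessian varies by at most $m\epsilon$ in operator norm, then the spectral gap $\gamma$ satisfies
\begin{equation}\label{eq:HL}
1.972\times10^{-4}\,\xi e^{-2\xi}\,\frac1{\kappa d}\;\le\;\gamma\;\le\;(1+2\epsilon)\,\frac\xi2\,\frac1{\kappa d}.
\end{equation}
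The lower bound is due to \citet{ALPW} and needs no restriction on the variation of the Hessian. Hird and Livingstone combine \eqref{eq:HL} with bounds on the condition number after preconditioning to conclude that preconditioning increases the gap. An argument of this type needs extra structure, because they also exhibit targets for which no linear preconditioner reduces $\kappa$. The worst-case guarantee over all well-conditioned targets therefore stays at $1/(\kappa d)$.

In this paper we show that the best attainable worst-case gap is in fact of order $1/(d\sqrt\kappa)$ throughout the range $2\le\kappa\le d^2$. Covariance preconditioning may leave the largest curvature of the potential as it was, but it forces large curvature to be rare. Longer steps can then be taken at most points, and occasional short steps deal with the rest.

\subsection{Notation}

The target $\Pi$ has density $\pi\propto e^{-U}$ on $\R^d$ and covariance $\Sigma$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\pi$ for the $L^2(\Pi)$ norm, and $\preceq$ for the Loewner order. The density of $\cN(\mu,V)$ at $x$ is $\cN(x;\mu,V)$, and $t_+:=\max\{t,0\}$. The class $C^1_b$ consists of bounded $C^1$ functions with bounded gradient.

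The spectral gap $\gamma(P)$ of a $\Pi$-reversible kernel $P$ with Dirichlet form $\cE$ is the infimum of $\cE(f)/\Var_\pi(f)$ over non-constant $f\in L^2(\Pi)$. Its inverse is the relaxation time. A law $\nu_0$ is $\beta$-warm if $\nu_0\le\beta\Pi$. The letters $c,C$ denote positive universal constants whose values may change, and $\tilde O$ hides polylogarithmic factors.

\subsection{Main contributions}

We first give informal statements. In them we treat the Kannan--Lov\'asz--Simonovits (KLS) constant as universal, following \citet{BKL}. The formal statements display it, so they hold up to powers of $\log d$ if one uses only the earlier bound of \citet{K23}.

\begin{result}
For every well-conditioned target, the RWM with increment distribution
\[
\frac12\,\cN\Big(0,\frac{c}{d\sqrt\kappa}\,\Sigma\Big)+\frac12\,\cN\Big(0,\frac1{Md}\,\Id\Big)
\]
has relaxation time $O(d\sqrt\kappa+\kappa)$.
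\end{result}

This is Theorem \ref{thm:main} in Section \ref{sec:gap}. It improves the guarantee in \eqref{eq:HL} by a factor of order $\min\{\sqrt\kappa,d\}$. No additive or multiplicative structure is imposed on the Hessian, and $\Sigma$ need only be known up to a constant factor. The chain is still reversible and evaluates the density once per step. The next result shows that nothing more can be gained from the choice of increments.

\begin{result}
If $2\le\kappa\le d^2$, there is a target with condition number at most $\kappa$ on which the RWM has relaxation time at least $cd\sqrt\kappa$ for every symmetric increment distribution.
\end{result}

This is Theorem \ref{thm:upper} in Section \ref{sec:upper}. It covers all linear preconditioners and step sizes, all mixtures of these, and random-scan coordinate updates in any basis. Finally we determine what the second component of the mixture is for.

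\begin{result}
If $2\le\kappa\le d$, there is a target with condition number at most $\kappa$ on which every Gaussian increment distribution gives relaxation time at least $c\kappa d/\log^2d$. From a warm start, however, the ordinary covariance-preconditioned RWM mixes in $\tilde O(d\sqrt{\kappa_*}+\kappa_*)$ steps on every well-conditioned target. Here $\kappa_*\le\kappa$ is the infimum of the condition number over all linear preconditioners.
\end{result}

The two parts are Proposition \ref{prop:single} and Theorem \ref{thm:warm} in Section \ref{sec:single}.

\section{Preconditioning the random walk Metropolis}

\subsection{The algorithm}

Let $Q$ be a probability measure on $\R^d$ that is invariant under $v\mapsto-v$. From the state $x$ the RWM draws $v\sim Q$ and moves to $x+v$ with probability $\min\{1,\pi(x+v)/\pi(x)\}$. Its kernel $P_Q$ has Dirichlet form
\begin{equation}\label{eq:dirichlet}
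\cE_Q(f)=\frac12\iint\big(f(x+v)-f(x)\big)^2\min\{\pi(x),\pi(x+v)\}\,dx\,Q(dv).
\end{equation}
Both $P_Q$ and $\cE_Q$ are linear in $Q$. When $Q=\cN(0,V)$ with $V$ positive definite, we write $P_V$ and $\cE_V$, and we let $\alpha_V(x)$ be the probability that a proposal from $x$ is accepted. Preconditioning with an invertible matrix $L$ at step size $\sigma$ corresponds to $V=\sigma^2(L^TL)^{-1}$.

\subsection{Well-conditioned distributions and the condition number}

The following assumption is in force throughout.

\begin{ass}\label{ass}
The potential $U$ is $C^2$, and $m\Id\preceq\nabla^2U(x)\preceq M\Id$ for all $x$, where $0<m\le M<\infty$. We set $\kappa:=M/m$.
\end{ass}

For $X\sim\Pi$, let $\tilde\kappa(L)$ be the condition number of the law of $LX$, and set $\kappa_*:=\inf_L\tilde\kappa(L)$. The Cram\'er--Rao and Brascamp--Lieb inequalities give $M^{-1}\Id\preceq\Sigma\preceq m^{-1}\Id$, so that $\kappa^{-1}\Sigma^{-1}\preceq\nabla^2U\preceq\kappa\Sigma^{-1}$. The matrices $\nabla^2U$ and $\Sigma^{-1}$ transform in the same way under $L$. Hence
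\begin{equation}\label{eq:sandwich}
\kappa_*^{-1}\Sigma^{-1}\preceq\nabla^2U(x)\preceq\kappa_*\Sigma^{-1}\qquad\text{for all }x.
\end{equation}
We let $M_\Sigma$ be any number such that $\nabla^2U(x)\preceq M_\Sigma\Sigma^{-1}$ for all $x$. It is a smoothness constant for the target after covariance preconditioning. By \eqref{eq:sandwich} we may always take $M_\Sigma=\kappa_*$ or $M_\Sigma=\kappa$, and the Cram\'er--Rao inequality forces $M_\Sigma\ge1$.

\subsection{Existing bounds}

Table \ref{tab} places our results among the closest earlier ones. The analysis of \citet{ALPW} and its extensions by \citet{LT} and \citet{P26} bound the acceptance probability from below uniformly over the state space. Combined with the KLS bound and covariance preconditioning, this approach gives a relaxation time $O(M_\Sigma d)$, which is again $O(\kappa d)$ in the worst case. Without smoothness, the ball walk on an isotropic log-concave target mixes from a warm start in $\tilde O(d^2)$ steps \citep[Theorem 15]{LV}. Our rate is smaller than both $\kappa d$ and $d^2$ when $1\ll\kappa\ll d^2$.

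\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Sampler & Relaxation time & Warm-start cost & Source\\
\midrule
Gaussian RWM & $O(\kappa d)$ & $\tilde O(\kappa d)$ & \citet{ALPW}\\
Gaussian RWM, as in \eqref{eq:HL} & $\Omega(\kappa d/(1+2\epsilon))$ & & \citet{HL}\\
Ball walk, $\Sigma$ known & & $\tilde O(d^2)$ & see \citet{LV}\\
Zeroth-order proximal sampler & & $\tilde O(\kappa d)$ & \citet{KV26}\\
\midrule
Two-component RWM, $\Sigma$ known & $O(d\sqrt\kappa+\kappa)$ & $\tilde O(d\sqrt\kappa+\kappa)$ & Theorem \ref{thm:main}\\
Any RWM, worst case, $\kappa\le d^2$ & $\Omega(d\sqrt\kappa)$ & & Theorem \ref{thm:upper}\\
Gaussian RWM, $\Sigma$ known & & $\tilde O(d\sqrt{\kappa_*}+\kappa_*)$ & Theorem \ref{thm:warm}\\
\bottomrule
\end{tabular}
\caption{Bounds for samplers that use only values of the density. Warm-start costs count density evaluations at fixed warmness and accuracy.}\label{tab}
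\end{table}

Square-root dependence on $\kappa$ is usually sought through gradients and non-reversible dynamics; see \citet{BR} for a recent example. We use neither, but we do use the covariance. Mixing a covariance-based proposal with a small isotropic one is a familiar safeguard in adaptive MCMC \citep{RR}. The effect of randomised step sizes on spectral gaps has been studied by \citet{GLR} and \citet{Qin}.

\subsection{Results used from the literature}\label{sec:tools}

Fix $K\ge1$ such that every log-concave law $\nu$ with a density on $\R^n$, $n\le d+1$, satisfies
\begin{equation}\label{eq:KLS}
\Var_\nu(f)\le K\int\nabla f^T\Cov(\nu)\nabla f\,d\nu
\end{equation}
for all locally Lipschitz $f\in L^2(\nu)$. This is the affine-invariant form of the KLS inequality. \citet{K23} proved that $K=C\log(d+1)$ is admissible. Three recent preprints prove that $K$ can be taken to be a universal constant: \citet[Theorem 1.1]{BKL}, \citet{SZ}, and \citet{BK}, who obtain $K=25$.

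We also use the following standard facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \citep{Pre}.
\item[(F2)] For $C^1$ functions $f\in L^2(\Pi)$ we have $\Var_\pi(f)\le\E_\pi[\nabla f^T(\nabla^2U)^{-1}\nabla f]$. Also, a density proportional to $\cN(\cdot\,;\mu,S)$ times a log-concave function has covariance $\preceq S$ \citep{BL}.
\item[(F3)] For convex $U$ we have $\Var_\pi(U)\le d$ \citep{FMW}.
\item[(F4)] There is a universal $c_0\in(0,1]$ and, for each $d$, an orthogonal matrix $O$ such that $\|v\|_1+\|Ov\|_1\ge c_0\sqrt d\,\|v\|$ for all $v\in\R^d$ (\citealp{Kashin}; see \citealp[Lecture 4]{Ball}).
\item[(F5)] Under a centred Gaussian law, the probability of an intersection of origin-symmetric slabs is at least the product of their probabilities \citep{Sidak}.
\end{itemize}

\section{Linear preconditioning without structural assumptions}

\subsection{Square-root condition number dependence of the spectral gap}\label{sec:gap}

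For $\xi>0$ define
\begin{equation}\label{eq:h}
h:=\frac1{50\,d\sqrt{KM_\Sigma}},\qquad W:=\frac\xi{Md}\,\Id .
\end{equation}
Thus $P_W$ is the chain in \eqref{eq:HL}.

\begin{thm}\label{thm:main}
Let $\Pi$ satisfy Assumption \ref{ass}, and let $B^{-1}h\Sigma\preceq V\preceq h\Sigma$ for some $B\ge1$. Then for all $f\in L^2(\Pi)$
\[
\Var_\pi(f)\le T_1\,\cE_V(f)+T_2\,\cE_W(f),
\]
where
\[
T_1:=7\times10^5\,BK^{3/2}\,d\sqrt{M_\Sigma},\qquad T_2:=5\times10^4\,(1+\xi^{-1})e^{\xi/2}\,\kappa .
\]
Consequently the RWM kernel $\bar P:=\frac12(P_V+P_W)$ has $\gamma(\bar P)\ge1/(2\max\{T_1,T_2\})$. In particular, with $M_\Sigma=\kappa$ and $\xi=1$,
\[
\gamma(\bar P)\ge\frac{c}{BK^{3/2}\,d\sqrt\kappa+\kappa}.
\]
\end{thm}

A proof is given in Appendix \ref{pf:main}. The parameter $B$ allows $\Sigma$ to be replaced by an estimate.

\begin{rem}
Testing \eqref{eq:dirichlet} on linear functions gives $\gamma(P_W)\le\xi/(2Md\|\Sigma\|)$. With $M_\Sigma=\kappa$ and $\xi=1$ we obtain
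\[
\frac{\gamma(\bar P)}{\gamma(P_W)}\ge\max\Big\{\frac12,\ \frac{c\,m\|\Sigma\|}{BK^{3/2}}\min\{\sqrt\kappa,d\}\Big\}.
\]
So the mixture never costs more than a factor of two. It gains a factor of order $\min\{\sqrt\kappa,d\}$ as soon as the target has variance of order $1/m$ in some direction. Unlike the comparison in \citet[Section 3.4]{HL}, this does not require the condition number to be reducible.
\end{rem}

Theorem \ref{thm:main} may itself be applied after a linear change of variables. Applying it to the law of $LX$ gives part (i) below. Applying it to the law of $\Sigma^{-1/2}X$, with the constants supplied by \eqref{eq:sandwich}, gives part (ii).

\begin{cor}\label{cor}
Let $\Pi$ satisfy Assumption \ref{ass}, and define $h$ with $M_\Sigma=\kappa_*$.
\begin{enumerate}
\item[(i)] Let $L$ be invertible and let $\tilde M$ be the smoothness constant of the law of $LX$. The RWM with increments $\frac12\cN(0,h\Sigma)+\frac12\cN(0,(\tilde Md\,L^TL)^{-1})$ has relaxation time at most $C(K^{3/2}d\sqrt{\kappa_*}+\tilde\kappa(L))$.
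\item[(ii)] The RWM with increments $\frac12\cN(0,h\Sigma)+\frac12\cN(0,(\kappa_*d)^{-1}\Sigma)$ has relaxation time at most $C(K^{3/2}d\sqrt{\kappa_*}+\kappa_*^2)$.
\end{enumerate}
\end{cor}

By part (i), each bound on $\tilde\kappa$ that Hird and Livingstone obtain for additive or multiplicative Hessians now yields a relaxation time $O(d\sqrt{\tilde\kappa}+\tilde\kappa)$ in place of $O(\tilde\kappa d)$. Part (ii) uses the covariance as the only preconditioner, with two step sizes.

\subsubsection{Ingredients of the proof}

Theorem \ref{thm:main} is unchanged by translating and rescaling the state space. In the four statements below, and in their proofs, \emph{we assume that $m=1$ and $\E_\pi[X]=0$}. Then $M=\kappa$ and $\Sigma\preceq\Id$.

The intuition comes from one dimension. A log-concave law of unit variance can have curvature of order $M_\Sigma$ in a layer of width $M_\Sigma^{-1/2}$, but the density collapses if the layer is much wider. The average curvature should therefore be at most of order $\sqrt{M_\Sigma}$. For a spectral gap we need a multivariate statement that also survives reweighting of the target.

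\begin{prop}\label{prop:curv}
For all $\phi\in C_b^1$,
\[
\int\phi^2\Tr(\Sigma\nabla^2U)\,d\Pi\le\sqrt{KM_\Sigma}\,\big(50d\,\|\phi\|_\pi^2+42\,\|\nabla\phi\|_\pi^2\big).
\]
\end{prop}

The proof in Appendix \ref{pf:curv} tilts $\Pi$ exponentially by a small multiple of its own score and integrates by parts. Its first step controls the covariance of a tilt through third moments. That step follows \citet{Eldan} and the strong self-concordance of the entropic barrier in \citet{LLV}; see also \citet{KL26}.

Proposition \ref{prop:curv} implies that a function concentrated where long steps are rejected must have a large gradient.

\begin{lem}\label{lem:reject}
If $V\preceq h\Sigma$, then for all $\phi\in C_b^1$
\[
\|\phi\|_\pi^2\le8\int\phi^2\alpha_V\,d\Pi+\frac1d\|\nabla\phi\|_\pi^2 .
\]
In particular $\E_\pi[\alpha_V]\ge1/8$.
\end{lem}

The long steps control the first term on the right, and the short steps control the second.

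\begin{lem}\label{lem:long}
Let $\Sigma\preceq\Lambda V$ with $\Lambda\ge d+1$. For every bounded measurable $f$ there is a constant $\bar f\in[\inf f,\sup f]$ such that
\[
\int(f-\bar f)^2\alpha_V\,d\Pi\le\frac{52K\Lambda}{\E_\pi[\alpha_V]}\,\cE_V(f).
\]
\end{lem}

\begin{lem}\label{lem:short}
For every bounded measurable $f$ there is $g\in C_b^1$ such that
\[
\|f-g\|_\pi^2\le54\,e^{\xi/2}\,\cE_W(f),\qquad
\|\nabla g\|_\pi^2\le21600\,(1+\xi^{-1})e^{\xi/2}\,\kappa d\,\cE_W(f).
\]
\end{lem}

Proofs are in Appendices \ref{pf:reject}--\ref{pf:short}. The factor $1/d$ in Lemma \ref{lem:reject} cancels the factor $d$ in Lemma \ref{lem:short}, which is why $T_2$ does not depend on the dimension. Lemma \ref{lem:long} is a version of the `speedy walk' bound of \citet{KLS97}, and we prove it using the exponential lifting of \citet{KV24}. Lemma \ref{lem:short} is a mollification argument. We regard these two lemmas as tools and prove them for completeness.

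\subsection{Targets on which no proposal does better}\label{sec:upper}

\begin{thm}\label{thm:upper}
Let $2\le\kappa\le d^2$. There is a target with $\Id\preceq\nabla^2U\preceq\kappa\Id$ such that
\[
\gamma(P_Q)\le\frac{C}{d\sqrt\kappa}
\]
for every symmetric probability measure $Q$ on $\R^d$.
\end{thm}

For a proof see Appendix \ref{pf:upper}. The target is the posterior of a logistic regression with offsets, $4d$ observations and a standard Gaussian prior. Each observation acts as a steep wall. A product target would not do, since coordinate moves meet only a few of its walls. We therefore take the design from (F4), so that every direction crosses a fixed fraction of the walls, and we choose the offsets so that each wall is met often enough.

Since $\kappa\le d\sqrt\kappa$ when $\kappa\le d^2$, Theorems \ref{thm:main} and \ref{thm:upper} together determine the best worst-case gap.

\begin{cor}\label{cor:minimax}
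For $2\le\kappa\le d^2$,
\[
\frac{c\,K^{-3/2}}{d\sqrt\kappa}\le\inf_\Pi\,\sup_Q\,\gamma(P_Q)\le\frac C{d\sqrt\kappa},
\]
where $\Pi$ ranges over targets with condition number at most $\kappa$, and $Q$ over symmetric probability measures.
\end{cor}

\subsection{A single Gaussian proposal}\label{sec:single}

If one preconditioner and one step size must be used throughout, then the order $1/(\kappa d)$ in \eqref{eq:HL} cannot in general be improved by more than a logarithmic factor.

\begin{prop}\label{prop:single}
Let $2\le\kappa\le d$. There is a target with $\Id\preceq\nabla^2U\preceq\kappa\Id$ such that $\gamma(P_V)\le C\log^2(d)/(\kappa d)$ for every positive definite $V$.
\end{prop}

The proof, in Appendix \ref{pf:single}, balances slow movement against rejection near the mode, in the manner of \citet{LST} and \citet{ALPW}. The obstruction lies in a set of small probability, and a warm start avoids it.

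\begin{thm}\label{thm:warm}
Let $\Pi$ satisfy Assumption \ref{ass}, let $\nu_0$ be $\beta$-warm, and let $\epsilon\in(0,1)$. Let $p$ be the smallest power of two with $p\ge\max\{2,2\log(\beta/\epsilon)\}$, and set
\[
h_p:=\frac1{e^2p\,\big(50d\sqrt{KM_\Sigma}+p^2M_\Sigma\big)}.
\]
If $B^{-1}h_p\Sigma\preceq V\preceq h_p\Sigma$, then $\|\nu_0P_V^n-\Pi\|_{\mathrm{TV}}\le\epsilon$ for all $n\ge600BKp/h_p$. With $M_\Sigma=\kappa_*$ this number of steps is
\[
O\big(BK^{3/2}p^2\,d\sqrt{\kappa_*}+BKp^4\kappa_*\big).
\]
\end{thm}

A proof can be found in Appendix \ref{pf:warm}. The bound involves the best condition number $\kappa_*$, although the chain uses only the covariance, which need not attain it.

\section{Discussion}

\subsection{Advice to practitioners}

The condition number after preconditioning can badly overstate the cost of the RWM. Once the covariance is used, a proposal scaling of order $1/(d\sqrt{\kappa_*})$ keeps the average acceptance rate bounded away from zero. At that scaling the chain may stick in rare regions, and a second component with short steps provably repairs this. Our constants are far too conservative to serve as tuning rules, and we have not carried out a numerical study. We have also not counted the cost of estimating $\Sigma$, for which see \citet{HMN}.

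\subsection{Extensions}

Our bounds do not match when $\kappa\gg d^2$. In that range they place the optimal worst-case relaxation time between orders $d^2$ and $\kappa$, the latter being a factor $d$ below the standard bound. We have also not shown a square-root improvement in the mixing time from a cold start, which would need more than a spectral gap.

\appendix
\section{Proofs}

Appendices \ref{pf:curv}--\ref{pf:main} use the normalisation $m=1$, $\E_\pi[X]=0$. Every integration by parts below involves functions of polynomial growth against a density with Gaussian tails, so there are no boundary terms.

\subsection{Proof of Proposition \ref{prop:curv}}\label{pf:curv}

For $\theta\in\R^d$ let $\Pi_\theta$ have density proportional to $e^{\theta^Ty}\pi(y)$, mean $a(\theta)$ and covariance $\Sigma_\theta$. Then $a(0)=0$, the Jacobian of $a$ is $\Sigma_\theta$, and $\Sigma_\theta\preceq\Id$ by (F2). Since $a(\theta)=(\int_0^1\Sigma_{s\theta}\,ds)\theta$, we have
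\begin{equation}\label{eq:coco}
\|a(\theta)\|^2\le\theta^Ta(\theta)=\int_0^1\theta^T\Sigma_{s\theta}\theta\,ds .
\end{equation}

\paragraph{Step 1: comparing $\Sigma$ with $\Sigma_\theta$.}
Put $C_s:=\Sigma^{-1/2}\Sigma_{s\theta}\Sigma^{-1/2}$ and $\ell(s):=\|\log C_s\|_F^2$. For $Y\sim\Pi_{s\theta}$, the vector $\hat Y:=C_s^{-1/2}\Sigma^{-1/2}(Y-a(s\theta))$ is isotropic and log-concave. Differentiating the tilted covariance gives
\[
C_s^{-1/2}\dot C_sC_s^{-1/2}=\E\big[\hat Y\hat Y^T\,\theta^T(Y-a(s\theta))\big].
\]
Hence
\[
\ell'(s)=2\Tr\big((\log C_s)\,C_s^{-1/2}\dot C_sC_s^{-1/2}\big)=2\Cov\big(\hat Y^T(\log C_s)\hat Y,\ \theta^TY\big).
\]
By \eqref{eq:KLS}, the quadratic form $\hat Y^T(\log C_s)\hat Y$ has variance at most $4K\ell(s)$. Therefore $\ell'(s)\le4(K\ell(s)\,\theta^T\Sigma_{s\theta}\theta)^{1/2}$. We integrate the resulting bound on the derivative of $\sqrt{\ell+\delta}$ and let $\delta\downarrow0$. Using $\ell(0)=0$, the Cauchy--Schwarz inequality and \eqref{eq:coco}, we find
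\[
\ell(1)\le4K\,\theta^Ta(\theta).
\]
For $\lambda>0$ we have $1\le\lambda-\log\lambda\le\lambda+\frac12+\frac12\log^2\lambda$. Thus $\Id\preceq2C_1+(\log C_1)^2$. Take the trace against $\Sigma^{1/2}\nabla^2U(x)\Sigma^{1/2}$, which lies between $0$ and $M_\Sigma\Id$. With $R:=\sqrt{KM_\Sigma}\ge1$, this gives for all $x$ and $\theta$
\begin{equation}\label{eq:trace}
\Tr(\Sigma\nabla^2U(x))\le2\Tr(\Sigma_\theta\nabla^2U(x))+4R^2\,\theta^Ta(\theta).
\end{equation}

\paragraph{Step 2: tilting by the score.}
Let $\eta:=1/(2R)\le1/2$, and define
\[
b(x):=a(\eta\nabla U(x)),\qquad q(x):=\nabla U(x)^Tb(x).
\]
The chain rule gives $\dv b=\eta\Tr(\Sigma_{\eta\nabla U}\nabla^2U)$, and \eqref{eq:coco} gives $\|b\|^2\le\eta q$. Taking $\theta=\eta\nabla U(x)$ in \eqref{eq:trace} yields
\[
\Tr(\Sigma\nabla^2U)\le4R\dv b+2Rq .
\]
Integrating by parts and using $2|\phi\,b^T\nabla\phi|\le\phi^2\|b\|^2/\eta+\eta\|\nabla\phi\|^2$, we get
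\[
\int\phi^2\dv b\,d\Pi=\int\phi^2q\,d\Pi-2\int\phi\,b^T\nabla\phi\,d\Pi\le2\int\phi^2q\,d\Pi+\eta\|\nabla\phi\|_\pi^2 .
\]
Therefore
\begin{equation}\label{eq:step2}
\int\phi^2\Tr(\Sigma\nabla^2U)\,d\Pi\le10R\int\phi^2q\,d\Pi+2\|\nabla\phi\|_\pi^2 .
\end{equation}

\paragraph{Step 3: bounding $q$.}
Fix $x$ and let $Y\sim\Pi_\theta$. Integration by parts gives $\E[(\nabla U(Y)-\theta)^T(Y-x)]=d$. Strong convexity gives $(\nabla U(Y)-\nabla U(x))^T(Y-x)\ge\|Y-x\|^2$. Taking expectations in the latter and applying Jensen's inequality,
\begin{equation}\label{eq:mono}
d+(\theta-\nabla U(x))^T(a(\theta)-x)\ge\|a(\theta)-x\|^2 .
\end{equation}
Let $S(x):=d+x^T\nabla U(x)$. With $\theta=0$, \eqref{eq:mono} reads $S(x)\ge\|x\|^2$. With $\theta=\eta\nabla U(x)$ it gives
\[
q(x)\le x^T\nabla U(x)+\frac d{1-\eta}\le S(x)+d .
\]
A further integration by parts shows that
\[
\int\phi^2S\,d\Pi=2d\|\phi\|_\pi^2+2\int\phi\,x^T\nabla\phi\,d\Pi
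\le2d\|\phi\|_\pi^2+\frac12\int\phi^2S\,d\Pi+2\|\nabla\phi\|_\pi^2 .
\]
Hence $\int\phi^2q\,d\Pi\le5d\|\phi\|_\pi^2+4\|\nabla\phi\|_\pi^2$. Substituting in \eqref{eq:step2} and using $R\ge1$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:reject}}\label{pf:reject}

Let $F:=\phi\sqrt\pi$, so that $\nabla F=(\nabla\phi-\frac12\phi\nabla U)\sqrt\pi$. Expand the square and integrate the cross term by parts. Using $V\preceq h\Sigma\preceq h\Id$, Proposition \ref{prop:curv} and \eqref{eq:h}, we obtain
\begin{align}
\int\nabla F^TV\nabla F\,dx
&=\int\Big(\nabla\phi^TV\nabla\phi+\frac{\phi^2}2\Tr(V\nabla^2U)-\frac{\phi^2}4\nabla U^TV\nabla U\Big)d\Pi\notag\\
&\le h\sqrt{KM_\Sigma}\,\big(25d\|\phi\|_\pi^2+22\|\nabla\phi\|_\pi^2\big)
\le\frac12\|\phi\|_\pi^2+\frac1{2d}\|\nabla\phi\|_\pi^2 .\label{eq:F}
\end{align}
Write $F_v:=F(\cdot+v)$, and let $\|\cdot\|_2$ be the norm of $L^2(dx)$. We have $\|F_v-F\|_2\le\|v^T\nabla F\|_2$, and so
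\begin{align*}
\int\min\{F^2,F_v^2\}\,dx&=\|F\|_2^2-\frac12\int|F_v^2-F^2|\,dx\\
&\ge\|F\|_2^2-\|F\|_2\|F_v-F\|_2\ge\frac12\|F\|_2^2-\frac12\|v^T\nabla F\|_2^2 .
\end{align*}
On the other hand,
\[
\min\{F(x)^2,F(x+v)^2\}\le\big(\phi(x)^2+\phi(x+v)^2\big)\min\{\pi(x),\pi(x+v)\}.
\]
Integrate over $x$ and average over $v\sim\cN(0,V)$. By symmetry the right side becomes $2\int\phi^2\alpha_V\,d\Pi$. Hence
\[
4\int\phi^2\alpha_V\,d\Pi\ge\|\phi\|_\pi^2-\int\nabla F^TV\nabla F\,dx ,
\]
and \eqref{eq:F} gives the inequality. The last claim is the case $\phi\equiv1$. \qed

\subsection{Proof of Lemma \ref{lem:long}}\label{pf:long}

Normalise $U$ so that $\pi=e^{-U}$. Let $\mu$ have density $e^{-t}$ on the convex set $\Omega:=\{(x,t):t>U(x)\}$. Under $\mu$ we have $x\sim\Pi$, and $t-U(x)$ is an independent standard exponential variable. Let $S$ be the block diagonal matrix $\mathrm{diag}(V,1)$. By (F3), $\Var_\mu(t)\le d+1$, so
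\begin{equation}\label{eq:covmu}
\Cov(\mu)\preceq2\,\mathrm{diag}(\Sigma,d+1)\preceq2\Lambda S .
\end{equation}

For $\zeta=(x,t)$ and $\zeta'=(y,s)$ define
\[
k(\zeta,\zeta'):=\cN(y;x,V)\,\cN(s;t-\tfrac12,1)\,\mathbf 1_\Omega(\zeta'),\qquad Z(\zeta):=\int k(\zeta,\zeta')\,d\zeta' .
\]
The $(x,y)$-marginal of $\mu(d\zeta)k(\zeta,\zeta')d\zeta'$ has density $\cN(y;x,V)\,\omega(x,y)$, where
\[
\omega(x,y):=\int_{U(x)}^\infty e^{-t}\int_{U(y)}^\infty\cN(s;t-\tfrac12,1)\,ds\,dt .
\]
The function $e^{-t}\cN(s;t-\frac12,1)\propto e^{-(s+t)/2-(s-t)^2/2}$ is symmetric in $(s,t)$, so $\omega$ is symmetric. If $U(y)\le U(x)$, the inner integral is at most $1$. It is also at least the probability that a standard normal variable exceeds $1/2$, which is more than $0.3$. Thus
\[
0.3\min\{\pi(x),\pi(y)\}\le\omega(x,y)\le\min\{\pi(x),\pi(y)\}.
\]
Let $\E_\zeta$, $\Var_\zeta$ and $\Cov_\zeta$ refer to $\zeta'\sim k(\zeta,\cdot)/Z(\zeta)$. For every $\psi\ge0$ it follows that
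\begin{equation}\label{eq:lift}
\int\psi(x)Z\,d\mu\ge0.3\int\psi\,\alpha_V\,d\Pi,\qquad
\int\E_\zeta\big[(f(y)-f(x))^2\big]Z\,d\mu\le2\cE_V(f).
\end{equation}

Set $\bar Z:=\int Z\,d\mu\ge0.3\,\E_\pi[\alpha_V]$ and $\nu:=Z\mu/\bar Z$. By (F1), $\nu$ is log-concave. Since $Z\le1$, \eqref{eq:covmu} gives $\Cov(\nu)\preceq2\Lambda S/\bar Z$.

The function $g(\zeta):=\E_\zeta[f(y)]$ is bounded and smooth, with $\nabla g=S^{-1}\Cov_\zeta(\zeta',f(y))$. By (F2), $\Cov_\zeta(\zeta')\preceq S$. The Cauchy--Schwarz inequality then gives $\nabla g^TS\nabla g\le\Var_\zeta(f(y))$. Put $\bar f:=\int g\,d\nu\in[\inf f,\sup f]$. Applying \eqref{eq:KLS} to $\nu$,
\[
\int(g-\bar f)^2Z\,d\mu\le D\int\Var_\zeta(f(y))\,Z\,d\mu,\qquad D:=\frac{2K\Lambda}{\bar Z}.
\]
Now $(f(x)-\bar f)^2\le(1+D)\{(f(x)-g)^2+(g-\bar f)^2/D\}$, and
\[
(f(x)-g)^2+\Var_\zeta(f(y))=\E_\zeta\big[(f(y)-f(x))^2\big].
\]
Combining these with \eqref{eq:lift} gives
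\[
0.3\int(f-\bar f)^2\alpha_V\,d\Pi\le2(1+D)\,\cE_V(f).
\]
The claim follows because $K\Lambda/\E_\pi[\alpha_V]\ge1$ and $2/0.3+4/0.3^2<52$. \qed

\subsection{Proof of Lemma \ref{lem:short}}\label{pf:short}

Here $W=\sigma^2\Id$ with $\sigma^2=\xi/(\kappa d)$. Define $s>0$ by $s^{-2}:=\sigma^{-2}+\kappa$. Then $\kappa s^2\le1$ and $s^{-2}\le(1+\xi^{-1})\kappa d$. Put
\[
\rho(x):=\big(1+s^2\|\nabla U(x)\|^2\big)^{1/2},\qquad r(x,y):=\frac{1-\nabla U(x)^T(y-x)}{\rho(x)} .
\]
For fixed $x$, let $Y\sim\cN(x,s^2\Id)$ and $r:=r(x,Y)$. Then $r\sim\cN(\rho^{-1},1-\rho^{-2})$, so $\E[r^2]=1$ and $\E[r^4]\le3$. Moreover $\E[r_+]\ge\max\{\rho^{-1},0.39\sqrt{1-\rho^{-2}}\}\ge1/3$. Define
\[
g(x):=\frac{\E[f(Y)\,r_+]}{\E[r_+]},\qquad\Gamma(x):=\E\big[(f(Y)-f(x))^2\,\mathbf 1_{r>0}\big].
\]
By the Cauchy--Schwarz inequality, $|g-f|\le3\sqrt\Gamma$.

If $r(x,y)>0$, then $U(y)-U(x)\le1+\kappa\|y-x\|^2/2$. Since $(s/\sigma)^d=(1+\xi/d)^{-d/2}\ge e^{-\xi/2}$, such $y$ satisfy
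\[
\cN(y;x,\sigma^2\Id)\min\{1,\pi(y)/\pi(x)\}\ge e^{-1-\xi/2}\,\cN(y;x,s^2\Id).
\]
Hence
\begin{equation}\label{eq:Gamma}
\int\Gamma\,d\Pi\le2e^{1+\xi/2}\cE_W(f)\le6e^{\xi/2}\cE_W(f),
\end{equation}
which proves the first bound.

The function $\cN(y;x,s^2\Id)\,r(x,y)_+$ is locally Lipschitz in $x$, with a constant that is integrable in $y$. For each $x$ the set $\{y:r(x,y)=0\}$ is null. Dominated convergence therefore shows that $g$ is $C^1$, and that for a unit vector $u$
\[
u^T\nabla g(x)=\frac{\E\big[(f(Y)-g(x))\,\mathbf 1_{r>0}\,T\big]}{\E[r_+]},
\]
where, with $H:=\nabla^2U(x)$,
\[
T:=\frac{u^T(Y-x)}{s^2}\,r+\frac{u^T\nabla U(x)}\rho-\frac{u^TH(Y-x)}\rho-\frac{s^2\,u^TH\nabla U(x)}{\rho^2}\,r .
\]
The four terms have $L^2$ norms at most $\sqrt3/s$, $1/s$, $\kappa s$ and $\kappa s/2$ respectively. As $\kappa s\le1/s$, we get $\E[T^2]^{1/2}\le5/s$. Also $\E[(f(Y)-g(x))^2\mathbf 1_{r>0}]^{1/2}\le4\sqrt{\Gamma(x)}$. Thus $\|\nabla g\|\le60\sqrt\Gamma/s$. In particular $g\in C_b^1$, and the second bound follows from \eqref{eq:Gamma}. \qed

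\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Both sides of the inequality are continuous on $L^2(\Pi)$, so we may assume that $f$ is bounded. Take $\bar f$ from Lemma \ref{lem:long} with $\Lambda=B/h\ge d+1$, and take $g$ from Lemma \ref{lem:short}. Applying Lemma \ref{lem:reject} to $\phi=g-\bar f$, and then using $\alpha_V\le1$,
\begin{align*}
\Var_\pi(f)&\le2\|g-\bar f\|_\pi^2+2\|f-g\|_\pi^2\\
&\le16\int(g-\bar f)^2\alpha_V\,d\Pi+\frac2d\|\nabla g\|_\pi^2+2\|f-g\|_\pi^2\\
&\le32\int(f-\bar f)^2\alpha_V\,d\Pi+\frac2d\|\nabla g\|_\pi^2+34\|f-g\|_\pi^2 .
\end{align*}
Since $\E_\pi[\alpha_V]\ge1/8$, the first term is at most $32\cdot52\cdot8\,KBh^{-1}\cE_V(f)\le T_1\cE_V(f)$. The other two sum to at most $(43200+1836)(1+\xi^{-1})e^{\xi/2}\kappa\,\cE_W(f)\le T_2\cE_W(f)$. The bound on $\gamma(\bar P)$ follows because $\bar P$ has Dirichlet form $\frac12(\cE_V+\cE_W)$. \qed

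\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

\paragraph{Step 1: the target.}
Let $\tau:=\sqrt{\kappa-1}\in[1,d]$. Let $z_1,\dots,z_{2d}$ be the rows of $\Id$ and of the matrix $O$ in (F4), so that $\sum_jz_jz_j^T=2\Id$. The function $u(r):=\log(1+e^r)$ satisfies $u''=u'(1-u')\le1/4$ and $|u'''|\le u''$. For $w\in[0,\infty)^{2d}$ put
\[
r_j^\pm(x):=\tau(\pm z_j^Tx-w_j),\qquad
\Phi_w(x):=\sum_{j=1}^{2d}\big(u(r_j^+(x))+u(r_j^-(x))\big),\qquad
U(x):=\frac{\|x\|^2}2+\Phi_w(x).
\]
Then $U$ is even, and
\begin{equation}\label{eq:hess}
\Id\preceq\nabla^2U=\Id+\tau^2\sum_j\big(u''(r_j^+)+u''(r_j^-)\big)z_jz_j^T\preceq(1+\tau^2)\Id=\kappa\Id .
\end{equation}
Let $\mathcal Z(w):=\int e^{-\Phi_w(x)}\cN(x;0,\Id)\,dx\le1$. The function $\Psi(w):=\log\mathcal Z(w)-\sum_jw_j$ is continuous on $[0,\infty)^{2d}$ and tends to $-\infty$ at infinity. We fix $w$ to be a maximiser.

\paragraph{Step 2: the target is spread out.}
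If all offsets equal $1$, then $u(r_j^\pm)\le\log2$ on the set $\{x:\max_j|z_j^Tx|\le1\}$. By (F5) this set has standard Gaussian measure at least $(2/3)^{2d}$. Hence
\[
\log\mathcal Z(w)\ge\Psi(w)\ge\Psi(1,\dots,1)\ge2d\log(2/3)-4d\log2-2d\ge-6d .
\]
So $\pi\le e^{6d}\cN(0;0,\Id)$, and the entropy of $\Pi$ is at least $-\log\cN(0;0,\Id)-6d$. Gaussians maximise entropy at a given total variance, so it is at most $-\log\cN(0;0,\Id)+\frac d2\log(e\Tr(\Sigma)/d)$. Therefore
\begin{equation}\label{eq:spread}
\Tr(\Sigma)\ge e^{-13}d .
\end{equation}

\paragraph{Step 3: every wall is met.}
We claim that for every $j$
\begin{equation}\label{eq:active}
\E_\pi[u''(r_j^+)]\ge\frac1{24\tau}.
\end{equation}
If $w_j>0$, then $\partial_j\Psi(w)=0$, which by the evenness of $U$ reads $2\tau\E_\pi[u'(r_j^+)]=1$. If $w_j=0$, then $\E_\pi[u'(r_j^+)]=1/2$, because $u'(r)+u'(-r)=1$. In both cases $\E_\pi[u'(r_j^+)]\ge1/(2\tau)$.

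By (F1), the density of $z_j^TX$ at $t$ equals $e^{-u(\tau(t-w_j))}e^{-u(\tau(-t-w_j))}$ times an even log-concave function of $t$. For $t\ge w_j\ge0$ the second factor lies in $[1/2,1]$ and the third is non-increasing. The function $u''$ is also non-increasing on $(0,\infty)$. Chebyshev's inequality for two non-increasing functions gives
\[
\E_\pi\big[u''(r_j^+)\mid r_j^+>0\big]\ge\frac12\,\frac{\int_0^\infty u''e^{-u}\,dr}{\int_0^\infty e^{-u}\,dr}=\frac12\cdot\frac{1/8}{\log2}\ge\frac1{12}.
\]
Since $u'\le1$ everywhere and $u''\ge u'/2$ on $(-\infty,0]$, we get $\E_\pi[u''(r_j^+)]\ge\E_\pi[u'(r_j^+)]/12$. This proves \eqref{eq:active}.

\paragraph{Step 4: every direction crosses many walls.}
Fix any $v$ with $\|v\|=\ell:=4/(c_0\sqrt\tau)$, and let $J:=\{j:|z_j^Tv|\ge c_0\ell/(4\sqrt d)\}$. By (F4) and the Cauchy--Schwarz inequality,
\[
c_0\sqrt d\,\ell\le\sum_j|z_j^Tv|\le\tfrac12c_0\sqrt d\,\ell+\sqrt{2|J|}\,\ell ,
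\]
so $|J|\ge c_0^2d/8$. Put $N(x):=\sum_{j\in J}u''(r_j^+(x))$ and $c_1:=c_0^2/192$. By \eqref{eq:active}, $\E_\pi[N]\ge c_1d/\tau\ge c_1$.

For any vector $y$, the bound $|u'''|\le u''$ and \eqref{eq:hess} give
\[
(y^T\nabla N)^2\le N\,\tau^2\sum_{j\in J}u''(r_j^+)(z_j^Ty)^2\le N\,y^T\nabla^2U\,y .
\]
Thus $\nabla N^T(\nabla^2U)^{-1}\nabla N\le N$, and (F2) gives $\Var_\pi(N)\le\E_\pi[N]$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:PZ}
\Pi\Big(N\ge\frac{c_1d}{2\tau}\Big)\ge\frac14\cdot\frac{\E_\pi[N]}{\E_\pi[N]+1}\ge\frac{c_1}8 .
\end{equation}

The second difference $u(r+t)+u(r-t)-2u(r)$ is non-negative and increasing in $|t|$. For $|t|\le1$ it is at least $t^2u''(r)/e$, because $|u'''|\le u''$. For $j\in J$ we have $\tau|z_j^Tv|\ge\sqrt{\tau/d}$, and $\sqrt{\tau/d}\le1$. Therefore
\[
D(x):=U(x+v)+U(x-v)-2U(x)\ge\frac\tau{ed}\,N(x)\ge0 .
\]
Define the overlap $A(y):=\int\min\{\pi(x),\pi(x+y)\}\,dx$. By \eqref{eq:PZ},
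\[
A(2v)\le\int\sqrt{\pi(x+v)\pi(x-v)}\,dx=\E_\pi[e^{-D/2}]\le1-\frac{c_1}8\big(1-e^{-c_1/(4e)}\big)=:e^{-c_2}.
\]

\paragraph{Step 5: conclusion.}
By (F1) the function $A$ is log-concave, and $A\le A(0)=1$. Step 4 applies in every direction, so $A(y)\le\exp(-c_2\|y\|/(2\ell))$ whenever $\|y\|\ge2\ell$. It follows that $\sup_y\|y\|^2A(y)\le C/\tau$. Applying \eqref{eq:dirichlet} to the $d$ coordinate functions and summing,
\[
\gamma(P_Q)\Tr(\Sigma)\le\frac12\int\|y\|^2A(y)\,Q(dy)\le\frac C\tau .
\]
The theorem follows from \eqref{eq:spread} and $\tau\ge\sqrt{\kappa/2}$. \qed

\subsection{Proof of Proposition \ref{prop:single}}\label{pf:single}

Let $\tau:=\kappa-1$ and $U(x):=\sum_iu(x_i)$, where
\[
u(t):=\frac{t^2}2+\sqrt{\tau^{-2}+t^2}-\tau^{-1}.
\]
Then $1\le u''\le\kappa$ and $u(t)\ge\frac13\min\{\tau t^2,|t|\}$. Also $t^2/2\le u(t)\le t^2/2+|t|$, which implies $\Sigma\succeq c\Id$. Let $\lambda$ be the least eigenvalue of $V$. Testing \eqref{eq:dirichlet} on the linear function given by the corresponding eigenvector shows that $\gamma(P_V)\le C\lambda$.

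Next we test on indicators of balls shrinking to the origin. Since $\alpha_V$ is continuous, this gives $\gamma(P_V)\le\alpha_V(0)=\E[e^{-U(v)}]$, where $v\sim\cN(0,V)$. Write $v=\sqrt\lambda\,G+v'$, with $G$ standard Gaussian and independent of $v'$. The map $y\mapsto\E[e^{-U(\sqrt\lambda G+y)}]$ is even and, by (F1), log-concave, so it is largest at $y=0$. Using the lower bound on $u$ on the event $|G_1|\ge1$,
\[
\gamma(P_V)\le\big(\E\,e^{-u(\sqrt\lambda G_1)}\big)^d\le\exp\big(-cd\min\{\tau\lambda,\sqrt\lambda,1\}\big).
\]
Let $C_1$ be a large universal constant. If $\lambda\le C_1\log^2(d)/(\kappa d)$, the first bound suffices. Otherwise $2\le\kappa\le d$ gives $d\tau\lambda\ge\frac12C_1\log^2d$ and $d\sqrt\lambda\ge\sqrt{C_1}\log d$. The second bound is then at most $\max\{d^{-2},e^{-cd}\}\le Cd^{-2}\le C/(\kappa d)$. \qed

\subsection{Proof of Theorem \ref{thm:warm}}\label{pf:warm}

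We may again assume $m=1$ and $\E_\pi[X]=0$. We prove a weak Poincar\'e inequality and then iterate it in the standard way \citep[see][]{ALPW22}.

\paragraph{Step 1: moments of the score.}
Let $G:=\|\Sigma^{1/2}\nabla U\|$ and $n_k:=\E_\pi[G^k]^{1/k}$. Integration by parts and Proposition \ref{prop:curv} with $\phi\equiv1$ give
\[
n_2^2=\E_\pi[\Tr(\Sigma\nabla^2U)]\le50d\sqrt{KM_\Sigma}.
\]
For $k\ge2$, (F2) gives $\Var_\pi(G^k)\le k^2M_\Sigma\E_\pi[G^{2k-2}]$. Hence $n_{2k}^{2k}\le n_k^{2k}+k^2M_\Sigma n_{2k}^{2k-2}$, and since $n_k\le n_{2k}$ we get $n_{2k}^2\le n_k^2+k^2M_\Sigma$. Summing over $k=2,4,\dots,p/2$,
\[
n_p^2\le50d\sqrt{KM_\Sigma}+p^2M_\Sigma=\frac1{e^2ph_p}.
\]
If $X\sim\Pi$ and $v\sim\cN(0,V)$ are independent, it follows that
\begin{equation}\label{eq:moment}
\E\,|v^T\nabla U(X)|^p\le(ph_pn_p^2)^{p/2}\le e^{-p}.
\end{equation}

\paragraph{Step 2: low acceptance is rare.}
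Differentiating $s\mapsto e^s\pi(x+sv)$ gives
\[
\pi(x)-e\,\pi(x+v)=\int_0^1e^s\big(v^T\nabla U(x+sv)-1\big)\pi(x+sv)\,ds .
\]
For $t\ge0$ we have $1-e\min\{1,t\}\le(1-et)_+$. For real $t$ we have $(t-1)_+\le|t|^p$. Together with \eqref{eq:moment}, these give
\[
\delta:=\int(1-e\,\alpha_V)_+\,d\Pi\le\E\int\big(\pi(x)-e\,\pi(x+v)\big)_+dx\le(e-1)\,\E\big(v^T\nabla U(X)-1\big)_+\le2e^{-p}.
\]
In particular $\E_\pi[\alpha_V]\ge(1-\delta)/e\ge1/4$, because $p\ge2$. Now use $1\le e\,\alpha_V+(1-e\,\alpha_V)_+$ and Lemma \ref{lem:long} with $\Lambda=B/h_p$. Every measurable $f$ with values in $[0,\beta]$ satisfies
\begin{equation}\label{eq:WPI}
\Var_\pi(f)\le T\,\cE_V(f)+\delta\beta^2,\qquad T:=600BK/h_p .
\end{equation}

\paragraph{Step 3: iteration.}
The operator $P_V$ is positive semidefinite \citep[Lemma 3.1]{Bax}. Indeed $\min\{\pi(x),\pi(y)\}$ and $\cN(y;x,V)$ are positive semidefinite kernels, and hence so is their product. Consequently $\Var_\pi(P_Vf)\le\Var_\pi(f)-\cE_V(f)$.

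By reversibility, the density of $\nu_0P_V^n$ with respect to $\Pi$ is $f_n:=P_V^nf_0$, where $f_0:=d\nu_0/d\Pi$. It takes values in $[0,\beta]$, so \eqref{eq:WPI} gives
\[
\Var_\pi(f_{n+1})\le(1-T^{-1})\Var_\pi(f_n)+T^{-1}\delta\beta^2 .
\]
For $n\ge Tp$ we conclude that $\Var_\pi(f_n)\le\beta^2(e^{-p}+\delta)\le3\epsilon^2$. The total variation distance is at most $\frac12\Var_\pi(f_n)^{1/2}\le\epsilon$. \qed

\begin{thebibliography}{99}\small

\bibitem[Andrieu et~al.(2022)]{ALPW22} C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50, 2022.

\bibitem[Andrieu et~al.(2024)]{ALPW} C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34, 2024.

\bibitem[Balasubramanian and Kasiviswanathan(2026)]{BK} K.~Balasubramanian and S.~Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728, 2026.

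\bibitem[Ball(1997)]{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem[Baxendale(2005)]{Bax} P.~H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. \emph{Ann. Appl. Probab.} 15, 2005.

\bibitem[Bizeul et~al.(2026)]{BKL} P.~Bizeul, B.~Klartag and J.~Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.

\bibitem[Bou-Rabee(2026)]{BR} N.~Bou-Rabee. Persistence pays: square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform. arXiv:2610.35781, 2026.

\bibitem[Brascamp and Lieb(1976)]{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.

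\bibitem[Eldan(2013)]{Eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.

\bibitem[Fradelizi et~al.(2016)]{FMW} M.~Fradelizi, M.~Madiman and L.~Wang. Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}, 45--60, 2016.

\bibitem[Grazzi et~al.(2026)]{GLR} S.~Grazzi, S.~Livingstone and L.~Riou-Durand. On randomized step sizes in Metropolis--Hastings algorithms. arXiv:2601.19710, 2026.

\bibitem[Hird and Livingstone(2023)]{HL} M.~Hird and S.~Livingstone. Quantifying the effectiveness of linear preconditioning in Markov chain Monte Carlo. arXiv:2312.04898, 2023.

\bibitem[Hird et~al.(2026)]{HMN} M.~Hird, F.~Maire and J.~Negrea. A non-asymptotic analysis for learning and applying a preconditioner in MCMC. arXiv:2602.10714, 2026.

\bibitem[Kannan et~al.(1997)]{KLS97} R.~Kannan, L.~Lov\'asz and M.~Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. \emph{Random Structures Algorithms} 11, 1997.

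\bibitem[Kashin(1977)]{Kashin} B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 1977.

\bibitem[Klartag(2023)]{K23} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, Paper No.~4, 2023.

\bibitem[Klartag and Lehec(2026)]{KL26} B.~Klartag and J.~Lehec. A note on slicing. arXiv:2611.32328, 2026.

\bibitem[Kook and Vempala(2024)]{KV24} Y.~Kook and S.~S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. arXiv:2411.13462, 2024.

\bibitem[Kook and Vempala(2026)]{KV26} Y.~Kook and S.~S. Vempala. A unified complexity bound for logconcave sampling. arXiv:2606.12694, 2026.

\bibitem[Laddha et~al.(2020)]{LLV} A.~Laddha, Y.~T. Lee and S.~S. Vempala. Strong self-concordance and sampling. \emph{STOC}, 2020.

\bibitem[Lee et~al.(2021)]{LST} Y.~T. Lee, R.~Shen and K.~Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. \emph{NeurIPS} 34, 2021.

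\bibitem[Lee and Vempala(2018)]{LV} Y.~T. Lee and S.~S. Vempala. The Kannan--Lov\'asz--Simonovits conjecture. arXiv:1807.03465, 2018.

\bibitem[Liu and Tong(2026)]{LT} S.~Liu and X.~T. Tong. Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763, 2026.

\bibitem[Power(2026)]{P26} S.~Power. Robustness of random-walk Metropolis for steep potentials. arXiv:2608.20279, 2026.

\bibitem[Pr\'ekopa(1973)]{Pre} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.

\bibitem[Qin(2026)]{Qin} Q.~Qin. A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847, 2026.

\bibitem[Roberts and Rosenthal(2009)]{RR} G.~O. Roberts and J.~S. Rosenthal. Examples of adaptive MCMC. \emph{J. Comput. Graph. Statist.} 18, 2009.

\bibitem[\v{S}id\'ak(1967)]{Sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 1967.

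\bibitem[Song and Zhang(2026)]{SZ} Z.~Song and X.~Zhang. An $O(1)$ bound for the KLS constant. arXiv:2610.01447v2, 2026.

\end{thebibliography}
\end{document}
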